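# A Sharp Bound on Recurrent Infeasibility in a Conic Trust-Region Method with Simple Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conic trust-region method of Sun and Yuan for equality constrained optimization may be run so that it accepts every step that lowers the $L_1$ merit function. Their convergence theorem asserts that the constraint violation tends to zero also in this case. We show that this assertion is false and give a sharp replacement. Let $\xi_1<1<\xi_2$ be the factors in the radius update. If the iterates, model matrices and horizontal vectors are bounded, the Jacobians have uniformly full rank, and the trust regions stay uniformly away from the horizon, then the asymptotic fraction of iterates whose first-order residual exceeds a given positive number is at most $\omega=\ln\xi_2/\ln(\xi_2/\xi_1)$. Conversely, every periodic pattern of infeasibility of density less than $\omega$ occurs, from an open set of initial data, on a polynomial problem with two variables and one constraint. The problem depends on the pattern and on the algorithmic parameters, and the models are quadratic with exact Hessians of the Lagrangian. When the multiplier estimates come from the subproblems, all feasible accumulation points in these examples satisfy the second-order sufficient condition.

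**Keywords:** trust-region method, conic model, constrained optimization, simple decrease, non-convergence

**AMS subject classification:** 65K05, 90C30

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Its Lagrangian is $L(x,\lambda)=f(x)+\lambda^{\mathrm T}c(x)$. We write $g=\nabla f$ and let $A(x)$ be the $n\times m$ matrix of constraint gradients, assumed to have full column rank. The columns of $Z(x)$ form an orthonormal basis of the null space of $A(x)^{\mathrm T}$. A subscript $k$ denotes evaluation at the iterate $x_k$, and $\|\cdot\|$ is the 2-norm. The first-order residual is

$$E(x)=\|c(x)\|+\|Z(x)^{\mathrm T}g(x)\|.\tag{1.2}$$

A trust-region method accepts a step when the ratio of actual to predicted reduction exceeds a constant $\mu\ge0$. The choice $\mu=0$, called simple decrease, is attractive because a better point is never discarded. For unconstrained problems it gives $\liminf\|g_k\|=0$ (Powell [5,6]), while $\mu>0$ gives $\lim\|g_k\|=0$ (see Shultz, Schnabel and Byrd [7] and Conn, Gould and Toint [2]). Yuan [10] showed that the difference is real. In his unconstrained example the iterates cycle near three points, only one of which is stationary.

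Sun and Yuan [8] combined the conic models of Davidon [3] with the relaxed linearized constraints of Vardi [9] and of Byrd, Schnabel and Shultz [1]. They allow any $\mu\in[0,1)$. Their theorem 3.6 gives a lower limit for the reduced gradient, but their theorem 3.5 asserts the full limit

$$\lim_{k\to\infty}\|c_k\|=0.\tag{1.3}$$

A subsequent remark asserts that every accumulation point is first-order critical. Yuan's example does not touch (1.3). Indeed, for linear constraints $\|c_k\|$ is monotone, so one might expect feasibility to behave better than optimality.

In this paper we show that it need not, and we determine how often it can fail. If the radius is contracted with the factor $\xi_1$ and enlarged with the factor $\xi_2$, the relevant constant is

$$\omega=\frac{\ln\xi_2}{\ln(\xi_2/\xi_1)}.\tag{1.4}$$

Under the hypotheses of [8], with bounded horizontal vectors, the indices with $E_k\ge\varepsilon$ have upper density at most $\omega$ for each $\varepsilon>0$ (theorem 3.4). When $\mu=0$, no smaller constant is valid, even for the indices with $\|c_k\|\ge\varepsilon$ (theorem 4.3). With halving and doubling of the radius, for instance, any fraction of the iterates below one half can stay away from the feasible set.

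The examples have polynomial data, exact Hessians of the Lagrangian and exactly solved subproblems, and they persist under perturbation of the initial data. With the usual subproblem multipliers, the iterates come arbitrarily close to minimizers that satisfy the second-order sufficient condition, and leave them again each time. Theorem 3.5 shows that this cannot happen with exact Hessians when the constraints are linear or absent.

The closest earlier work is [10], to which we owe the idea of a limit cycle on one level set of the merit function. Counting iterations through the logarithm of the radius is also a standard device; the number $1-\omega$ appears as a probability threshold in Gratton, Royer, Vicente and Zhang [4]. We know of no earlier example with infeasible accumulation points under these hypotheses, and of no earlier sharp bound on their frequency.

Section 2 recalls the algorithm. The upper bound is proved in section 3, and the examples are constructed in section 4. Section 5 contains a short discussion.

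## 2. The algorithm

Given $x_k$ and a radius $\Delta_k$, put

$$b_k=-A_k(A_k^{\mathrm T}A_k)^{-1}c_k,\qquad \theta_k=\min\{1,\tau\Delta_k/\|b_k\|\},$$

with $\theta_k=1$ if $b_k=0$. The trial step $s_k$ is a global solution of

$$\min\ \psi_k(s)=\frac{g_k^{\mathrm T}s}{1-h_k^{\mathrm T}s}+\frac12\frac{s^{\mathrm T}B_ks}{(1-h_k^{\mathrm T}s)^2}\quad\text{s.t.}\quad A_k^{\mathrm T}s+\theta_kc_k=0,\quad\|s\|\le\Delta_k.\tag{2.1}$$

Here $B_k$ is symmetric and $h_k$ is the horizontal vector. The choice $h_k=0$, which is allowed in [8], gives a sequential quadratic programming method.

The reduction of the linearized constraint violation is $V_k=\theta_k\|c_k\|_1$. The penalty parameter is updated by

$$\sigma_k=\begin{cases}\sigma_{k-1}&\text{if }\psi_k(s_k)\le\frac12\sigma_{k-1}V_k,\\ \max\{2\sigma_{k-1},\,2\psi_k(s_k)/V_k\}&\text{otherwise.}\end{cases}\tag{2.2}$$

With the merit function $\phi=f+\sigma_k\|c\|_1$, define

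$$\mathrm{Ared}_k=\phi(x_k)-\phi(x_k+s_k),\qquad \mathrm{Pred}_k=\sigma_kV_k-\psi_k(s_k),\qquad\rho_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k}.\tag{2.3}$$

By (2.2), $\mathrm{Pred}_k\ge\frac12\sigma_kV_k$. Formula (2.29) of [8] prints $c_k+A_k^{\mathrm T}s_k$ in place of $c(x_k+s_k)$ in the actual reduction. We take this to be a misprint, but our examples are valid under both readings.

**Algorithm 2.1** (Sun and Yuan [8]).

*Step 0.* Choose $x_1$, $\Delta_1>0$, $\sigma_0>0$, $\tau\in(0,1)$, $0\le\mu<\eta<1$ and $0<\xi_1<1<\xi_2$. Set $k=1$.

*Step 1.* If $E_k=0$, stop. Otherwise choose $B_k$ and $h_k$, and compute $s_k$, $\sigma_k$ and $\rho_k$ from (2.1)–(2.3).

*Step 2.* Set $x_{k+1}=x_k+s_k$ if $\rho_k>\mu$, and $x_{k+1}=x_k$ otherwise.

*Step 3.* Set

$$\Delta_{k+1}=\begin{cases}\max\{\Delta_k,\xi_2\|s_k\|\}&\text{if }\rho_k\ge\eta,\\ \xi_1\|s_k\|&\text{otherwise.}\end{cases}\tag{2.4}$$

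Increase $k$ by one and return to step 1.

The stopping tolerance is zero because we study limits of infinite sequences. An iteration is called *successful* if $\rho_k\ge\eta$. Note that an unsuccessful step may still be accepted.

In the examples we take $B_k=\nabla^2_{xx}L(x_k,\lambda_k)$ with either of the two usual multiplier estimates.

**(L)** The least-squares estimate $\lambda_k=-(A_k^{\mathrm T}A_k)^{-1}A_k^{\mathrm T}g_k$.

**(Q)** The subproblem estimate. Here $\lambda_1$ is given, and $\lambda_{k+1}$ is determined by the optimality conditions of (2.1):

$$\nabla\psi_k(s_k)+A_k\lambda_{k+1}+\nu_ks_k=0,\qquad\nu_k\ge0,\qquad\nu_k(\Delta_k-\|s_k\|)=0.\tag{2.5}$$

These multipliers exist and are unique, because $\tau<1$ implies that a feasible step of length $\Delta_k$ is not in the range of $A_k$.

## 3. Global convergence

In this section $\mu\ge0$ is arbitrary, and so is the way in which $B_k$ and $h_k$ are generated.

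**Assumption 3.1.** The algorithm does not stop. The sequences $\{x_k\}$, $\{B_k\}$, $\{h_k\}$ and $\{(A_k^{\mathrm T}A_k)^{-1}\}$ are bounded, and $\sup_k\|h_k\|\Delta_k<1$.

These are the hypotheses of [8, theorem 3.5], together with the boundedness of $\{h_k\}$, which we use to justify the error estimate (3.32) of that paper. The first lemma is essentially contained in [8]. We include a short proof.

**Lemma 3.2.** *Under assumption 3.1, the radii are bounded, $\sigma_k$ is eventually constant, and there is a constant $C_0>0$ such that*

$$|\mathrm{Ared}_k-\mathrm{Pred}_k|\le C_0\|s_k\|^2.\tag{3.1}$$

*Moreover, for each $\varepsilon>0$ there is $\alpha(\varepsilon)>0$ such that*

$$E_k\ge\varepsilon\quad\Longrightarrow\quad\mathrm{Pred}_k\ge\alpha(\varepsilon)\Delta_k.\tag{3.2}$$

*Proof.* Successful steps are accepted, so their lengths are bounded. Hence the radii are bounded by (2.4).

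Put $n_k=\theta_kb_k$. Then $\|n_k\|=\min\{\|b_k\|,\tau\Delta_k\}$ and $\|n_k\|\le C_1V_k$ for a constant $C_1$. For $0\le r\le\sqrt{1-\tau^2}\,\Delta_k$, add to $n_k$ a step of length $r$ along $-Z_kZ_k^{\mathrm T}g_k$, or add nothing if this vector vanishes. The result is feasible for (2.1). The denominators $1-h_k^{\mathrm T}s$ are bounded away from zero and are less than $2$. Therefore

$$\psi_k(s_k)\le C_2\|n_k\|-\tfrac12r\|Z_k^{\mathrm T}g_k\|+C_2r^2\tag{3.3}$$

for a constant $C_2$.

With $r=0$, this shows that the penalty parameter is not increased once it exceeds $2C_1C_2$. Each increase at least doubles it, so it is eventually constant. Since $\psi_k(s_k)=g_k^{\mathrm T}s_k+O(\|s_k\|^2)$, Taylor's theorem gives (3.1).

We have $\mathrm{Pred}_k\ge\sigma_0\|n_k\|/(2C_1)$ and $\mathrm{Pred}_k\ge-\psi_k(s_k)$. By (3.3), there is a constant $C_3$ such that

$$C_3\,\mathrm{Pred}_k\ge\|n_k\|+\tfrac12r\|Z_k^{\mathrm T}g_k\|-C_2r^2.$$

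If $\|c_k\|\ge\varepsilon/2$, then $\|n_k\|$ is at least a fixed multiple of $\Delta_k$, because the radii are bounded, and we take $r=0$. If $\|Z_k^{\mathrm T}g_k\|\ge\varepsilon/2$, we take for $r$ a sufficiently small fixed multiple of $\Delta_k$. This proves (3.2). □

From now on in this section, $\phi$ has the final penalty parameter. The values $\phi(x_k)$ are eventually nonincreasing and are bounded, so they converge.

**Lemma 3.3.** *Let assumption 3.1 hold and let $\varepsilon>0$. There is $\delta>0$ such that every sufficiently late iteration with $E_k\ge\varepsilon$ is unsuccessful and has $\Delta_k\ge\delta$.*

*Proof.* Put $\alpha=\alpha(\varepsilon/2)$ and $\delta=(1-\eta)\alpha/C_0$. We consider only iterations after the last change of the penalty parameter. By (3.1) and (3.2), an iteration $j$ with $E_j\ge\varepsilon/2$ and $\Delta_j<\delta$ is successful, and so

$$\phi(x_j)-\phi(x_{j+1})\ge\eta\alpha\Delta_j,\qquad\Delta_j\le\Delta_{j+1}\le\xi_2\Delta_j.\tag{3.4}$$

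Suppose that $E_k\ge\varepsilon$ and $\Delta_k<\delta$. Let $l>k$ be the first index with $E_l<\varepsilon/2$ or $\Delta_l\ge\delta$. It exists, since otherwise (3.4) would give $\phi(x_j)\to-\infty$.

The function $E$ is uniformly continuous on the closure of the set of iterates. In the first case, therefore, $\|x_l-x_k\|\ge\delta'$ for some $\delta'>0$ independent of $k$. In the second case $\Delta_{l-1}\ge\delta/\xi_2$. In both cases (3.4) yields

$$\phi(x_k)-\phi(x_l)\ge\eta\alpha\min\{\delta',\delta/\xi_2\},$$

which is impossible for large $k$. Thus $\Delta_k\ge\delta$. A successful iteration would then reduce $\phi$ by at least $\eta\alpha\delta$, which is also impossible for large $k$. □

**Theorem 3.4.** *Let assumption 3.1 hold and let $\varepsilon>0$. There is a constant $C$, depending on $\varepsilon$ and on the run, such that among any $K$ consecutive iterations at most $\omega K+C$ satisfy $E_k\ge\varepsilon$. In particular, $\liminf E_k=0$.*

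*Proof.* Take $\delta$ from lemma 3.3 and define the bounded sequence

$$w_k=\ln\max\{\Delta_k,\xi_1\delta\}.\tag{3.5}$$

We always have $w_{k+1}\le w_k+\ln\xi_2$. If $k$ is large and $E_k\ge\varepsilon$, lemma 3.3 gives $w_{k+1}\le w_k+\ln\xi_1$. Hence, if $q$ of $K$ consecutive iterations have $E_k\ge\varepsilon$, then

$$q\ln(1/\xi_1)\le(K-q)\ln\xi_2+O(1).$$

This is the stated bound. The last assertion follows from $\omega<1$. □

The next theorem shows what a counterexample to (1.3) must look like.

**Theorem 3.5.** *Let assumption 3.1 hold and suppose that $\limsup E_k>0$. Then $\mu=0$ and $m<n$. Moreover, along some subsequence both $E_k$ and the least eigenvalue of $Z_k^{\mathrm T}B_kZ_k$ tend to zero.*

*Proof.* Choose $\varepsilon>0$ such that $E_k\ge\varepsilon$ infinitely often, and take $\delta$ from lemma 3.3. Late iterations of this kind have $\mathrm{Pred}_k\ge\alpha(\varepsilon)\delta$. If $\mu>0$, they must eventually all be rejected. Then the iterates become constant, with $E_k\ge\varepsilon$ and $\Delta_k\to0$, contrary to lemma 3.3. Hence $\mu=0$.

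The bounded sequence (3.5) decreases infinitely often by at least $\ln(1/\xi_1)$. So it increases on an infinite set $\mathcal K$ of iterations. These iterations are successful and satisfy

$$\Delta_k\ge\|s_k\|\ge\delta_0:=\xi_1\delta/\xi_2.\tag{3.6}$$

Along $\mathcal K$ we have $\mathrm{Pred}_k\le\mathrm{Ared}_k/\eta\to0$, and (3.2) gives $E_k\to0$. Consequently $b_k\to0$, $V_k\to0$ and $\psi_k(s_k)\to0$. Together with (3.6), the first of these limits forces $m<n$.

Uniformly over the feasible points $s=\theta_kb_k+Z_kv$ of (2.1), for $k\in\mathcal K$,

$$\psi_k(s)=\frac{v^{\mathrm T}Z_k^{\mathrm T}B_kZ_kv}{2(1-h_k^{\mathrm T}s)^2}+o(1).$$

Taking $s=s_k$ shows that the least eigenvalue has upper limit at most zero. Taking for $v$ a corresponding eigenvector of length $\delta_0/2$, and using $\psi_k(s)\ge\psi_k(s_k)$, shows that its lower limit is at least zero. □

**Remarks.**

(1) Under assumption 3.1 we thus have $E_k\to0$ if $\mu>0$, or if the reduced matrices $Z_k^{\mathrm T}B_kZ_k$ are uniformly positive definite.

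(2) With exact Hessians and rule (L), continuity shows that $E_k\to0$ can fail only if some accumulation point is a first-order point whose reduced Hessian is positive semidefinite and singular. For linear constraints the same holds with any multiplier rule, since the Hessian of $L$ does not depend on $\lambda$.

## 4. Infeasible limit cycles

Throughout this section $\mu=0$, $h_k=0$ and $B_k=\nabla^2_{xx}L(x_k,\lambda_k)$. The other parameters of algorithm 2.1 are arbitrary, and we write $\sigma=\sigma_0$.

Let $J$ be a periodic set of positive integers that contains $1$ and has density less than $\omega$. It will index the iterates that stay away from the feasible set. If $J$ has period $P$ and has $q$ elements in each period, the density condition reads

$$\xi_1^q\xi_2^{P-q}>1.\tag{4.1}$$

A *block* consists of an index in $J$ and all following indices before the next element of $J$.

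We first choose a cycle on the real line that is compatible with the radius update.

**Lemma 4.1.** *There are a multiple $N$ of $P$ and distinct real numbers $t_1,\dots,t_N$, extended periodically, with the following property. Put*

$$d_i=t_{i+1}-t_i,\qquad D_{i+1}=\begin{cases}\xi_1|d_i|,&i\in J,\\ \xi_2|d_i|,&i\notin J,\end{cases}$$

*with indices modulo $N$. Then $D_1=\Delta_1$, the $d_i$ have constant sign on each block, and*

$$|d_i|<D_i\quad(i\in J),\qquad|d_i|=D_i\quad(i\notin J).\tag{4.2}$$

*Proof.* Take $N=4P$. Let $d_i$ be positive for $1\le i\le2P$ and negative for $2P<i\le4P$. Since $1$ and $2P+1$ belong to $J$, the sign is constant on blocks.

Regard the lengths $|d_i|$ with $i\in J$ as positive variables. The equalities in (4.2) make every other length a fixed positive multiple of the first length in its block. The inequalities in (4.2) and the closing condition $\sum_{i=1}^Nd_i=0$ define a relatively open subset of a hyperplane.

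This subset is not empty. By (4.1) there is $\vartheta\in(0,1)$ with $(\vartheta\xi_1)^q\xi_2^{P-q}=1$. Setting $|d_i|=\vartheta D_i$ for $i\in J$ gives lengths of period $P$, and these satisfy the closing condition.

For $1\le i<j\le N$, the difference $t_j-t_i=d_i+\dots+d_{j-1}$ is a linear form in the variables. If it vanished on the whole hyperplane, it would be a multiple of $\sum_{l=1}^Nd_l$. The steps $i,\dots,j-1$ would then make up the same fraction of the length of every block. There are at least four blocks, and at most two of them are split by this range of indices. The common fraction would therefore be $0$ or $1$, which is impossible.

Hence the $t_i$ are distinct outside finitely many proper subspaces of the hyperplane. We choose such a point in our subset and scale it so that $D_1=\Delta_1$. □

As an illustration, take $\xi_1=1/2$ and $\xi_2=2$. The cycle $0,10,15,9,6$, with $J=\{1,3\}$ modulo $5$, satisfies (4.2) with the radii $12,5,10,3,6$.

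Now write $x=(t,y)$ and consider problems of the form

$$c(t,y)=p(t)-y,\qquad f(t,y)=F(t)+G(t)\,c(t,y),\tag{4.3}$$

where $p$, $F$ and $G$ are polynomials. Then $\|\nabla c\|\ge1$ everywhere, and $f=F(t)$ on the feasible curve. With $e=(1,0)^{\mathrm T}$ we have

$$g=(F'+G'c)e+G\nabla c,\qquad\nabla^2_{xx}L=Hee^{\mathrm T}+G'(e\nabla c^{\mathrm T}+\nabla c\,e^{\mathrm T}),$$

where

$$H=F''+G''c+(G+\lambda)p''.\tag{4.4}$$

When $\theta=1$, the solutions of the linearized constraint are $s=(r,\,c+p'r)$ with $r\in\mathbb R$. For such a step,

$$\psi(s)=-Gc+F'r+\tfrac12Hr^2,\qquad t_+=t+r,\qquad y_+=p+p'r.\tag{4.5}$$

Rule (L) gives

$$G+\lambda=-\frac{(F'+G'c)p'}{1+p'^2}.\tag{4.6}$$

For rule (Q), equation (2.5) becomes $(F'+Hr)e+(G+G'r+\lambda_+)\nabla c+\nu s=0$. Its second component and its inner product with $(1,p')^{\mathrm T}$ give

$$\lambda_+=-G-G'r+\nu(y_+-y),\qquad F'+Hr+\nu\bigl(r+p'(y_+-y)\bigr)=0.\tag{4.7}$$

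The limit cycle will consist of the points $X_i=(t_i,0)$. The iterate near $X_i$ will be approximately $(t_i-a_iz,-z)$, where $z>0$ is multiplied by a constant $\kappa$ at each step. We now choose these constants.

Fix $\beta$ with

$$0<\beta<\min_i\min\{\tau|d_i|,\ \eta d_i^2/(2\sigma)\}.\tag{4.8}$$

Put $\beta_i=\beta$ for $i\in J$ and $\beta_i=0$ otherwise. For $i\in J$ put $a_i=\sigma/d_i$. If $i,\dots,i+\ell-1$ is a block, define the remaining $a_{i+j}$ by

$$\kappa^ja_{i+j}=a_i-\Lambda_i(t_{i+j}-t_i)\quad(0\le j\le\ell),\qquad\Lambda_i=\frac{a_i-\kappa^\ell a_{i+\ell}}{t_{i+\ell}-t_i}.\tag{4.9}$$

This is consistent for $j=0$ and $j=\ell$. For $0<j<\ell$ the point $t_{i+j}$ lies strictly between $t_i$ and $t_{i+\ell}$, so $\kappa^ja_{i+j}$ tends to a positive multiple of $a_i$ as $\kappa\to0$. We can therefore fix $\kappa\in(0,1/3)$ such that

$$a_id_i>0\ \text{ for all }i,\qquad\frac{1-3\kappa}{1+\kappa}>\eta.\tag{4.10}$$

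Finally, put

$$\pi_i=\frac{\kappa(1+\beta_ia_{i+1}/d_i)}{a_id_i}.\tag{4.11}$$

Note that $\pi_i>0$ for $i\notin J$.

Since the $t_i$ are distinct, Hermite interpolation lets us prescribe the Taylor polynomials of degree four of $p$, $F$ and $G$ at each of them. With $u=t-t_i$, the following formulae hold up to $O(u^5)$. Under both rules,

$$p=\beta_i(1-u/d_i)+\tfrac12\pi_iu^2,$$

$$F=-\sigma\beta-d_iu+\tfrac12F_{2,i}u^2+\tfrac16F_{3,i}u^3\quad(i\in J).$$

Under rule (Q),

$$G=\frac{\sigma u}{2d_i}\quad(\text{all }i),\qquad F=\frac{\sigma\pi_i}4u^2+\frac{\sigma\pi_i}{12}\Bigl(\frac1{d_{i-1}}-\frac1{d_i}\Bigr)u^3\quad(i\notin J).$$

Under rule (L),

$$G=0\quad(i\in J),\qquad G=-\frac{\sigma\kappa u^2}{d_i^2},\quad F=u^4\quad(i\notin J).$$

It remains to choose $F_{2,i}$ and $F_{3,i}$ for $i\in J$. Define

$$R_i(t)=\begin{cases}\dfrac{\sigma\pi_i}2\Bigl(\dfrac u{d_i}-1-\dfrac u{d_{i-1}}\Bigr)&\text{under (Q),}\\[3mm]-\dfrac{F'p'p''}{1+p'^2}&\text{under (L).}\end{cases}$$

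The value $R_i(t_i)$ involves neither coefficient, and $R_i'(t_i)$ does not involve $F_{3,i}$. Set $F_{2,i}=1-R_i(t_i)$. Then the map $T_i(t)=t-F'/(F''+R_i)$ satisfies

$$T_i(t_i)=t_{i+1},\qquad T_i'(t_i)=1-F_{2,i}-d_i\bigl(F_{3,i}+R_i'(t_i)\bigr).$$

We choose $F_{3,i}$ so that

$$T_i'(t_i)=\kappa a_{i+1}/a_i.\tag{4.12}$$

This completes the definition of the problem.

For $i\in J$ and $z>0$, we say that the algorithm is *in state $(i,z)$* if its penalty parameter is $\sigma$ and

$$t=t_i-a_iz,\qquad-2z<y<0,\qquad\Delta>\tfrac12(|d_i|+D_i).\tag{4.13}$$

Under rule (Q) we require in addition that

$$\Bigl|\lambda+\frac\sigma2\Bigl(1+\frac{t-t_i}{d_{i-1}}\Bigr)\Bigr|<z^{3/2}.\tag{4.14}$$

**Lemma 4.2.** *There is $z_0>0$ with the following property. Let $i,\dots,i+\ell-1$ be a block, and let the algorithm be in state $(i,z)$ with $z<z_0$. Then in each of the next $\ell$ iterations $c>0$, $\theta=1$, the subproblem has a unique global solution, the penalty parameter is unchanged, and the step is accepted. After $j\le\ell$ of these iterations the iterate is $X_{i+j}+O(z)$ and the multiplier is $O(1)$. After $\ell$ iterations the algorithm is in a state $(i+\ell,z')$ with $0<z'<z/2$.*

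*Proof.* All implied constants depend only on the fixed problem and parameters, and $z$ is assumed small. We prove by induction that, after $j$ iterations with $1\le j\le\ell$,

$$\begin{aligned}u:=t-t_{i+j}&=-\kappa^ja_{i+j}z+O(z^{3/2}),\\ y&=-\kappa^jz+O(z^{3/2}),\\ \Delta&=D_{i+j}(1+\Lambda_iz)+O(z^{3/2}),\end{aligned}\tag{4.15}$$

and, under rule (Q),

$$\lambda=-\frac\sigma2\Bigl(1+\frac u{d_{i+j-1}}\Bigr)+O(z^2).\tag{4.16}$$

*Three expansions.* Consider a step with $\theta=1$ from near $X_l$ to near $X_{l+1}$. Suppose that $y=O(z)$ and that, for some $\zeta=\kappa^jz$,

$$u=t-t_l=-a_l\zeta+O(z^{3/2}),\qquad u_+=t_+-t_{l+1}=-\kappa a_{l+1}\zeta+O(z^{3/2}).\tag{4.17}$$

Since $r=d_l+u_+-u$, formulae (4.5) and (4.11) give

$$y_+=-\beta_lu_+/d_l+\pi_ld_lu+O(z^2)=-\kappa\zeta+O(z^{3/2}).\tag{4.18}$$

In particular $c>0$ at the new point, where $c=\beta+O(z)$ or $c=\kappa\zeta+O(z^{3/2})$.

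Under rule (Q), if $\nu=O(z)$, then (4.7) gives

$$\lambda_+=-\frac{\sigma(u+r)}{2d_l}+O(z^2)=-\frac\sigma2\Bigl(1+\frac{u_+}{d_l}\Bigr)+O(z^2).\tag{4.19}$$

Where $c>0$ we have $\phi=F+(\sigma+G)c$. At a point with $c>0$, $y=O(z)$ and $u$ as in (4.17), this gives

$$\phi=-\sigma y+\gamma_l\zeta+O(z^{3/2}).\tag{4.20}$$

Here $\gamma_l=0$ for $l\notin J$. For $l\in J$,

$$\gamma_l=\sigma+\sigma\beta\,\frac{\sigma-d_lG'(t_l)}{d_l^2}\in[\sigma,2\sigma]$$

by (4.8). Applying (4.20) at the new point and using (4.18), we obtain

$$0<\phi(x_+)\le3\sigma\kappa\zeta+O(z^{3/2}).\tag{4.21}$$

*The first iteration of the block.* We have $c=\beta+O(z)>0$. Thus $\|b\|\le c<\tau\Delta$ by (4.8), and $\theta=1$. From (4.4), together with (4.6) or (4.14),

$$H=F''(t)+R_i(t)+O(z^{3/2})=1+O(z).$$

So the model is strictly convex on the linearized constraint, and its minimizer satisfies $t_+=T_i(t)+O(z^{3/2})$. By (4.12), relations (4.17) hold with $l=i$ and $\zeta=z$. By (4.9) and (4.18),

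$$r=d_i(1+\Lambda_iz)+O(z^{3/2}),\qquad\|s\|=|r|+O(z^2)<\Delta.$$

This step is therefore the unique solution of (2.1), and $\nu=0$.

Since $\psi(s)=-d_i^2/2+O(z)<0$, the penalty parameter is unchanged, and

$$\mathrm{Pred}=\sigma\beta+\tfrac12d_i^2+O(z).\tag{4.22}$$

By (4.13), (4.20) and (4.21), we have $\mathrm{Ared}=O(z)$ and

$$\mathrm{Ared}\ge\sigma(1-3\kappa)z-O(z^{3/2})>0.$$

Hence $0<\rho<\eta$. The step is accepted and $\Delta_+=\xi_1\|s\|$. With (4.18) and (4.19), this proves (4.15) and (4.16) for $j=1$.

*The other iterations of the block.* Assume (4.15) and, under rule (Q), (4.16) for some $j<\ell$. Put $l=i+j\notin J$ and $\zeta=\kappa^jz$. Then $c=\zeta+O(z^{3/2})>0$, so $\theta=1$. By (4.10), the signs of $u$ and $d_l$ are opposite. Also $p'=\pi_lu+O(u^4)$ has the sign of $u$.

The trust-region constraint $r^2+(c+p'r)^2\le\Delta^2$ defines an interval with endpoints $\pm\Delta+O(z^2)$ and midpoint

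$$r_0=-\frac{cp'}{1+p'^2}.$$

We claim that the unique minimizer of the model is the endpoint with the sign of $d_l$.

Under rule (Q), we have $F''+R_l=O(u^3)$ by construction. Hence (4.4) and (4.16) give $H=O(z^2)$, whereas

$$F'=-\frac{\sigma\kappa\zeta}{2d_l}+O(z^{3/2}).$$

The model is strictly monotone on the interval, and the claim follows. The minimum value is $-\frac12\sigma\kappa\zeta+O(z^{3/2})$.

Under rule (L), formula (4.6) gives $G+\lambda=O(z^3)$, so

$$H=-\frac{2\sigma\kappa\zeta}{d_l^2}+O(z^{3/2})<0.$$

The model is a strictly concave quadratic in $r$. Its slope at the midpoint is $F'+Hr_0$. Both $F'=4u^3+O(u^4)$ and $Hr_0$ have the sign of $u$, and the claim follows again. The minimum value is $-\sigma\kappa\zeta+O(z^{3/2})$.

In both cases, therefore, $\|s\|=\Delta$ and, by (4.2) and (4.15),

$$r=d_l(1+\Lambda_iz)+O(z^{3/2}).$$

Together with (4.9), this gives (4.17). The second equation in (4.7) gives $\nu=O(z)$. Thus (4.18)–(4.21) apply.

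The model value is negative, so the penalty parameter is unchanged. Moreover,

$$0<\mathrm{Pred}\le\sigma(1+\kappa)\zeta+O(z^{3/2}),\qquad\mathrm{Ared}\ge\sigma(1-3\kappa)\zeta-O(z^{3/2}).$$

By (4.10) the iteration is successful, and $\Delta_+=\xi_2\Delta$. This proves (4.15) and (4.16) for $j+1$.

*The end of the block.* For $j=\ell$ put

$$z'=-u/a_{i+\ell}=\kappa^\ell z+O(z^{3/2}).$$

Then $0<z'<z/2$. Relations (4.15) and (4.2) imply (4.13) for $(i+\ell,z')$. Under rule (Q), the error $O(z^2)$ in (4.16) is smaller than $(z')^{3/2}$, so (4.14) holds as well. There are finitely many blocks modulo $N$, and hence one value of $z_0$ serves for all of them. □

**Theorem 4.3.** *Let $\mu=0$, and fix any admissible $\Delta_1,\sigma_0,\tau,\eta,\xi_1,\xi_2$ and either rule (L) or rule (Q). Let $J$ be a periodic set of positive integers that contains $1$ and has density less than $\omega$.*

*Then there are polynomials $f,c$ on $\mathbb R^2$ with $\|\nabla c\|\ge1$, a number $\beta>0$, a periodic sequence $\{X_k\}$, and a nonempty open set of initial data (points $x_1$ under (L), pairs $(x_1,\lambda_1)$ under (Q)), for which algorithm 2.1 with $h_k=0$ and $B_k=\nabla^2_{xx}L(x_k,\lambda_k)$ has the following properties.*

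*(a) Assumption 3.1 holds. Every subproblem has a unique global solution, every step is accepted, and $\theta_k=1$ and $\sigma_k=\sigma_0$ for all $k$.*

*(b) $x_k-X_k\to0$.*

*(c) $c(X_k)=\beta$ for $k\in J$.*

*(d) For $k\notin J$, the point $X_k$ is a strict local minimizer of (1.1). Under rule (Q) it satisfies the second-order sufficient condition.*

*Consequently (1.3) can fail under the hypotheses of [8], and the constant $\omega$ in theorem 3.4 cannot be decreased, even if $E_k$ is replaced by $\|c_k\|$.*

*Proof.* Use the problem constructed above. Since $\Delta_1=D_1>|d_1|$, the initial data that put the algorithm in a state $(1,z)$ with $0<z<z_0$ form a nonempty open set. Repeated application of lemma 4.2 gives (a) and (b). In particular, the algorithm does not stop, because $c_k>0$ for all $k$.

We have $c(X_k)=p(t_k)=\beta_k$, which gives (c) and the feasibility of the other points of the cycle. For $k\notin J$, the polynomial $F$ has a strict local minimum at $t_k$, so $X_k$ is a strict local minimizer of (1.1). Its Lagrange multiplier is zero and its tangent space is spanned by $e$. Under rule (Q) the reduced Hessian there is $F''(t_k)=\sigma\pi_k/2>0$. This proves (d).

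Finally, every rational number in $(0,\omega)$ is the density of an admissible set $J$. □

**Remarks.**

(1) The same iterates are generated if the actual reduction is taken literally from [8, (2.29)]. That formula adds $\sigma|c(x_k+s_k)|$ to our $\mathrm{Ared}_k$, so accepted steps remain accepted and successful steps remain successful. For $k\in J$, (4.22) bounds the ratio by $\sigma\beta/(\sigma\beta+d_k^2/2)+O(z)$. By (4.8), this is less than $\eta$ when $z_0$ is small.

(2) The gap in the proof of [8, theorem 3.5] lies in inequality (3.27). There the radii of unsuccessful iterations near an infeasible point are bounded by those of the successful iterations in the same stretch. But the stretch may begin with an unsuccessful iteration whose radius was produced elsewhere. In our examples it is produced near the minimizers, by long steps whose predicted reductions tend to zero.

(3) By theorem 3.5, the dimensions $n=2$, $m=1$ are the smallest possible. By remark (2) of section 3, the degeneracy of the minimizers under rule (L) cannot be avoided at all of them. Under rule (Q) no degeneracy is needed, because the multiplier estimate is inherited from a distant point. In our example it tends to $-\sigma/2$, while the true multiplier is zero.

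## 5. Discussion

Under assumption 3.1 and simple decrease, the supremum of the asymptotic fraction of iterates that stay away from the feasible set is exactly $\ln\xi_2/\ln(\xi_2/\xi_1)$. It does not depend on $\eta$, $\tau$ or $\sigma_0$. Nor is it reduced by restricting the method to polynomial problems in the plane and to exact Hessians.

The full limit $E_k\to0$ can be recovered without discarding better points. Fix $\varsigma>0$, and let a successful iteration enlarge the radius only if $\mathrm{Ared}_k\ge\varsigma\|s_k\|^2$, leaving it unchanged otherwise. The proofs in section 3 remain valid. The steps that enlarge the radius now tend to zero, which contradicts (3.6) unless $E_k\to0$.

Our examples are stable under changes of the initial data, but they are tuned to the parameters of the algorithm, and we do not claim stability under changes of the problem. They concern the infinite sequence of iterates; with a positive stopping tolerance the algorithm terminates, by theorem 3.4. We have not decided whether the density $\omega$ itself is attained with exact Hessians, nor whether similar cycles occur when $B_k$ and $h_k$ are generated by conic interpolation.
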